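# Structural Effect and the Exact Limit of High-Dimensional Discriminant Analysis with Subquadratic Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regularized linear discriminant analysis performs poorly when the mean difference lies along small eigenvalues of the covariance matrix. Fisher's rule has no such structural effect, but it stores a $p\times p$ matrix. We show that the effect is shared by every classifier that reads its training data once and keeps $o(p^2)$ bits. In the spiked model, with any fixed number of classes and of large and small spikes, we determine the exact limiting minimax misclassification rate of these classifiers as $n/p\to t$. The rate is given by an explicit matrix differential equation, and it is approached by rules that store $O(p)$ numbers and do not know the structure. For spikes of small order $\sigma$, every $2p\log(1/\sigma)$ observations buy exactly one conjugate gradient step. Over all covariance matrices with condition number $\kappa$, order $p\sqrt\kappa$ observations are necessary and sufficient, against order $p$ when the sample covariance matrix can be stored.

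## 1 Introduction

Linear discriminant analysis (LDA) is a standard tool for classification and supervised dimension reduction. Its statistics can be updated one observation at a time, so it is also used on data streams (Hayes and Kanan, 2020). The price is a $p\times p$ matrix held in memory.

Consider two equiprobable Gaussian classes with common covariance $\Sigma$ and mean difference $\delta$, and put $\Delta^2=\delta^\top\Sigma^{-1}\delta$. The Bayes error is $\Phi(-\Delta/2)$. With $n$ observations and $n/p\to t>1$, the error of Fisher's rule tends to

$$
\Phi\left(-\frac{\Delta^2\sqrt{1-1/t}}{2\sqrt{\Delta^2+4/t}}\right),\tag{1}
$$

whatever $\Sigma$ is (see Wang and Jiang, 2018).

Regularized LDA was analysed in this regime by Dobriban and Wager (2018) and Wang and Jiang (2018), and spectral modifications of it by Lolas (2020) and Li et al. (2022). Zhang et al. (2025) identified a *structural effect*: in contrast with (1), the regularized rule deteriorates when $\delta$ lies along eigenvectors with small eigenvalues. They proposed to repair this by rescaling finitely many spiked eigenvalues, and named large-scale implementation as a direction for future work.

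That repair involves only a few vectors. Can a classifier that stores a few vectors, or anything much smaller than a covariance matrix, escape the structural effect? We show that it cannot, and we compute exactly what it can achieve.

Two lines of work are close to this question. The first derives differential equations for particular online algorithms and optimizes within a family of update rules (Kinouchi and Caticha, 1992; Opper, 1996; Van den Broeck and Reimann, 1996; Wang et al., 2018). In the same spirit, Celentano et al. (2020) find the best first-order batch method. These results do not constrain algorithms of other forms.

The second line treats arbitrary algorithms with bounded memory (Raz, 2016; Dagan et al., 2019; Dudeja and Hsu, 2024), and gives orders of magnitude. Closest to us, Sharan et al. (2019) show that isotropic regression to accuracy $\varepsilon$ with subquadratic memory needs at least order $p\log\log(1/\varepsilon)$ observations. They ask whether ill-conditioning forces a cost polynomial in the condition number. To our knowledge, neither an exact limit nor such a polynomial lower bound was available for Gaussian classification.

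The contributions are as follows.

- We prove a lower bound on the misclassification rate of all one-pass rules with $o(p^2)$ bits in the spiked model, with no restriction on computation. A supervised version of Oja's (1982) rule attains it.
- We determine the price of small eigenvalues. For small spikes, the optimal learning curve is a staircase with explicit steps. Over all covariance matrices with condition number $\kappa$, the sample complexity is of order $p\sqrt\kappa$. This answers the classification form of the question of Sharan et al., with the optimal exponent, when $p\to\infty$ at fixed $\kappa$.

**Paper Organization.** Section 2 gives the lower bound and its consequences for small spikes. Section 3 gives the optimal classifier and treats general covariance matrices. Section 4 concludes, and the Appendix contains the proofs.

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|v\|_A^2=v^\top Av$. The order $\preceq$ is the semidefinite order. A *frame* is a $p\times k$ matrix with orthonormal columns.

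## 2 Structural effect under limited memory

The training pairs $(x_i,c_i)$, $i\le n$, and a test pair $(x,c)$ are independent and identically distributed, with labels in $\{1,\dots,K\}$. A *one-pass rule with $B$ bits* starts from a fixed state $M_0$, computes

$$
M_i=F_i(M_{i-1},x_i,c_i)\in\{0,1\}^B,
$$

and predicts $\hat c=\hat c(M_n,x)$. These maps are arbitrary measurable functions. They may depend on an independent random seed, which is not counted as memory.

**Assumption 1 (Spiked model).** Fix $\Lambda=\operatorname{diag}(s_1,\dots,s_k)\succ0$, vectors $\theta_1,\dots,\theta_K\in\mathbb R^k$ and class probabilities $\pi_c>0$. For an unknown frame $U=(u_1,\dots,u_k)$,

$$
x\mid c\ \sim\ N(U\theta_c,\Sigma),\qquad \Sigma=I_p+U(\Lambda-I_k)U^\top .
$$

**Assumption 2.** $p\to\infty$ and $n/p\to t\in(0,\infty)$.

**Assumption 3.** $B=o(p^2)$.

*Remark.* The spikes may be large or small, and they need not separate from the sample bulk. Some $s_j$ may equal 1, so the means need not lie in the span of the spiked eigenvectors. A known non-scalar bulk is reduced to this model by whitening.

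Put $N=\Lambda-I$ and $\Theta=\sum_c\pi_c\theta_c\theta_c^\top$. Let $\Gamma(\cdot)$ solve

$$
\dot\Gamma=\Theta+N(I+\Gamma\Lambda)^{-1}\Gamma N,\qquad\Gamma(0)=0.\tag{2}
$$

On the positive semidefinite cone, the right side is positive semidefinite, bounded and Lipschitz. The solution therefore exists for all times and is nondecreasing. Define $Q(t)=\Gamma(t)(I+\Gamma(t))^{-1}$.

For $0\preceq Q\preceq I$, let $\mathrm R_*(Q)$ be the Bayes error for predicting $c$ from

$$
Q^{1/2}w+(I-Q)^{1/2}\zeta,\qquad w\mid c\sim N(\theta_c,\Lambda),\quad \zeta\sim N(0,I_k)\text{ independent}.\tag{3}
$$

This is a continuous function of $Q$. If $\Gamma(t)$ is invertible, then $\mathrm R_*(Q(t))$ is the Bayes error of the classes $N(\theta_c,\Lambda+\Gamma(t)^{-1})$.

**Theorem 1 (Lower bound for all one-pass rules).** *Let Assumptions 1–3 hold and let $U$ be a uniformly distributed frame. Every sequence of one-pass rules, even one that knows $(\Lambda,\theta_c,\pi_c)$, satisfies*

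$$
\liminf_{p\to\infty}\Pr(\hat c\ne c)\ \ge\ \mathrm R_*(Q(t)).
$$

*Moreover, every unit vector $\hat v$ computed from $M_n$ satisfies $\limsup\mathbb E\langle\hat v,u_j\rangle^2\le Q_{jj}(t)$.*

*Remark.* By a diagonal argument, beating this limit by a fixed amount requires $\Omega(p^2)$ bits. Also, if $u_j$ is orthogonal to all class means, then $Q_{jj}(t)=0$. Such an eigenvector cannot be estimated at all with subquadratic memory, even when ordinary principal component analysis finds it.

For two equiprobable classes with means $\pm\delta/2$, put $\mu=U^\top\Sigma^{-1/2}\delta$, so that $\|\mu\|=\Delta$. Write $\psi(\Xi)=\Xi(I+\Xi)^{-1}$.

**Corollary 1 (Two classes).** *In this case $\mathrm R_*(Q(t))=\Phi(-\Delta_t/2)$, where*

$$
\Delta_t^2=\mu^\top\psi(\Xi(t))\mu,\qquad
\dot\Xi=\tfrac14\Lambda\mu\mu^\top\Lambda+N\psi(\Xi)N,\qquad \Xi(0)=0.\tag{4}
$$

The first term of the equation is the information in the class means. It carries a factor $s_j^2$ in direction $u_j$, and this is the source of the structural effect. The second term is the information in the covariance. It can only amplify what has already been learned.

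**Example 1.** Let $\delta$ be an eigenvector with eigenvalue $s$, as in the first example of Zhang et al. (2025). Put $a=s^2\Delta^2/4$ and $b=(1-s)^2$. Integrating (4) gives $\Delta_t^2=\Delta^2\xi/(1+\xi)$, where

$$
t=\frac{\xi}{a+b}+\frac{b}{(a+b)^2}\log\left(1+\frac{(a+b)\xi}{a}\right).
$$

To retain half of $\Delta^2$, one needs $t\asymp s^{-2}$ as $s\to\infty$, $t=4/\Delta^2$ at $s=1$, and $t=2\log(1/s)+O(1)$ as $s\to0$.

For instance, take Bayes error 10%, $s=0.01$ and $n=4p$. By (1), Fisher's rule has limiting error about 15%. No one-pass rule with $o(p^2)$ bits gets below 45%.

With several small spikes, this cost is paid once for each of them.

**Theorem 2 (Staircase for small spikes).** *In Corollary 1 let $\Lambda=\sigma\Lambda_0$, where $\Lambda_0$ has $k$ distinct positive diagonal entries. Fix $\mu$ with no zero coordinate. Let $t=2u\log(1/\sigma)$ with $l<u<l+1$ and $l\in\{0,\dots,k\}$. Then*

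$$
\lim_{\sigma\to0}\Delta_t^2=\max\left\{\frac{(a^\top\delta)^2}{a^\top\Sigma a}:\ 0\ne a\in\operatorname{span}(\delta,\Sigma\delta,\dots,\Sigma^{l-1}\delta)\right\}.
$$

*The right side does not depend on $\sigma$. It is read as $0$ for $l=0$, and it equals $\Delta^2$ only for $l=k$.*

The maximum is attained by the $l$-th conjugate gradient iterate for $\Sigma a=\delta$. Thus every $2p\log(1/\sigma)$ observations are worth exactly one such step.

## 3 One-pass spectral enhancement

Reserve the last $\lceil\sqrt n\rceil$ observations. Divide the others into $T$ consecutive blocks of the largest possible common size $m$, and put $\epsilon=m/p$ and $\Gamma_j=\Gamma(j\epsilon)$. Starting from $Y_0=0\in\mathbb R^{p\times k}$, compute

$$
\begin{aligned}
Y_{j+1}&=Y_j-\epsilon\,Y_j(N+\Theta)(I+\Gamma_j)^{-1}+\frac1p\sum_{i\in\text{block }j+1}x_i\varphi_i^\top,\\
\varphi_i&=(I+\Lambda\Gamma_j)^{-1}\big(\theta_{c_i}+NY_j^\top x_i\big).
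\end{aligned}\tag{5}
$$

Finally, project the reserved observations on the column space of $Y_T$ and fit ordinary LDA there.

The term containing $N$ is an Oja step for a large spike and the reverse step for a small spike. The weights are those suggested by online Bayesian filtering (Opper, 1996). Stored numbers are rounded to multiples of $p^{-10}$ and clipped at $\pm p$, so the rule uses $O(p\log p)$ bits.

### 3.1 Asymptotic misclassification rate

**Theorem 3 (Attainment).** *Under Assumptions 1 and 2, this rule satisfies*

$$
\lim_{T\to\infty}\limsup_{p\to\infty}\ \sup_U\Pr\nolimits_U(\hat c\ne c)=\mathrm R_*(Q(t)).
$$

*Consequently, if $B/(p\log p)\to\infty$ and $B=o(p^2)$, then*

$$
\inf_{\text{one-pass rules with }B\text{ bits}}\ \sup_U\Pr\nolimits_U(\hat c\neq c)\ \longrightarrow\ \mathrm R_*(Q(t)).
$$

Additional memory therefore has no asymptotic value until it reaches order $p^2$.

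### 3.2 Selection of parameters

The structure need not be known. Keep a list of vectors, initially empty. During each block, accumulate $p^{-1}\sum_i x_i(x_i^\top v)$ for every $v$ in the list, and $p^{-1}\sum_{i:c_i=c}x_i$ for every class. Append these vectors when the block ends. After $T$ blocks, fit LDA on the span of the list, using the reserved observations.

**Corollary 2 (Adaptation).** *This rule stores fewer than $K2^T$ vectors and does not depend on $k$, $\Lambda$, $\theta_c$ or $\pi_c$. It satisfies the first conclusion of Theorem 3.*

### 3.3 General covariance matrices

Fix $\Delta>0$ and $\kappa>1$. Let $\mathcal P_\kappa$ consist of all pairs of equiprobable classes $N(\pm\delta/2,\Sigma)$ with $\kappa^{-1}I\preceq\Sigma\preceq I$ and $\delta^\top\Sigma^{-1}\delta=\Delta^2$. No spiked structure is assumed. Put $\vartheta=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}$.

**Theorem 4 (The price of ill-conditioning).** *Let Assumption 2 hold.*

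*(i) For every integer $l\ge6t$, every sequence of one-pass rules with $o(p^2)$ bits satisfies*

$$
\liminf_{p\to\infty}\ \sup_{\mathcal P_\kappa}\Pr(\hat c\ne c)\ \ge\ \Phi\left(-\frac\Delta2\sqrt{\tanh^2(l\vartheta)+\Delta^22^{-l}}\right).
$$

*(ii) There is a one-pass rule with $O(p\log p)$ bits such that*

$$
\limsup_{p\to\infty}\ \sup_{\mathcal P_\kappa}\Pr(\hat c\ne c)\ \le\ \Phi(-\Delta/2)+C_\Delta\left(\frac{\kappa}{t^2}+\frac1t\right).
$$

Let $\kappa\to\infty$, so that $\vartheta\sim2/\sqrt\kappa$. The optimal worst-case error then tends to $1/2$ if $t/\sqrt\kappa\to0$. It tends to the Bayes error if and only if $t/\sqrt\kappa\to\infty$. For Fisher's rule, $t\to\infty$ is enough.

*Remark.* Part (ii) adapts known results on accelerated stochastic least squares (Dieuleveut et al., 2017; Jain et al., 2018; Varre and Flammarion, 2022). The spectrum used in (i) is the classical hard case for matrix–vector algorithms (Nemirovsky, 1992). The new statement is that it is hard for every one-pass algorithm with subquadratic memory.

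## 4 Conclusion

For one-pass classifiers with subquadratic memory, the structural effect is unavoidable. Equation (2) measures it exactly in the spiked model, and in the worst case it multiplies the sample size by order $\sqrt\kappa$.

The results have three limitations. The exact formula requires a scalar or known bulk. The spikes and $\kappa$ are fixed before $p\to\infty$, so condition numbers polynomial in $p$ are not covered. Several passes over the data are not treated.

## Appendix

In the proofs of Theorems 1 and 3, the constants $c_0,C>0$ and those in $O(\cdot)$ depend on the model and on $t$, but not on $p$ or $\epsilon$. The symbol $o(\cdot)$ refers to $p\to\infty$ with $T$ fixed.

We write $\mathcal L$ for a law, $W_2$ for the Wasserstein distance in the Frobenius norm, and $\mathbb P_U$ for the law of one labelled observation. We use the joint convexity of $W_2^2$ and of the divergence $\mathrm{KL}$, and four standard facts.

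**(F1)** If $\nu$ is Gaussian with covariance at most $vI$, then $W_2^2(\nu',\nu)\le2v\,\mathrm{KL}(\nu'\|\nu)$ for every $\nu'$ (Talagrand, 1996).

**(F2)** For $m\le p$, the singular values of a standard Gaussian $p\times m$ matrix lie within $2\sqrt m$ of $\sqrt p$, with probability at least $1-2e^{-m/2}$ (Davidson and Szarek, 2001).

**(F3)** For frames $U,U'$ we have $\mathrm{KL}(\mathbb P_U\|\mathbb P_{U'})\le C\|U-U'\|_F^2$. Each class law has divergence at most $C$ from $N(0,I_p)$. Both follow from the formula for Gaussian divergences.

**(F4)** Let $\xi,\xi'$ be random $p\times k$ matrices whose laws are invariant under left orthogonal transformations. For deterministic $S\succeq0$,

$$
W_2^2(\mathcal L(\xi),\mathcal L(\xi'))\le C\,\mathbb E\|\xi^\top\xi-S\|+C\,\mathbb E\|\xi'^\top\xi'-S\|.
$$

Indeed, $\xi$ has the law of $H(\xi^\top\xi)^{1/2}$ for an independent uniform frame $H$, and $\|S^{1/2}-S'^{1/2}\|^2\le\|S-S'\|$.

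### Proof of Theorem 1

We show that the posterior of $U$ given the memory stays close to a Gaussian law with independent rows. A new block of data makes the posterior anisotropic (Lemmas 2 and 3), but $o(p^2)$ bits cannot record the anisotropy (Lemma 4). Both steps turn information into a coupling through (F1), a device also used in network information theory (Polyanskiy and Wu, 2016).

For $0\preceq Q\prec I$ put

$$
P=I-Q,\quad\Gamma=QP^{-1},\quad L=\Lambda^{-1}-I,\quad\bar N=N+\Theta,\quad D=(P^{-1}+L)^{-1}=(\Gamma+\Lambda^{-1})^{-1}.
$$

Since $I+QN=P(I+\Gamma\Lambda)$ and $\dot Q=P\dot\Gamma P$, equation (2) becomes

$$
\dot Q=f(Q):=P\big[\Theta+N(I+QN)^{-1}QN\big]P.\tag{6}
$$

The function $f$ is smooth on $\{0\preceq Q\preceq I\}$, because $I+QN$ has the same eigenvalues as $P+Q^{1/2}\Lambda Q^{1/2}\succ0$.

With $c,w,\zeta$ as in (3), define

$$
\omega=Qw+(QP)^{1/2}\zeta,\qquad \eta=D(\Lambda^{-1}\theta_c+P^{-1}\omega),\qquad
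\varphi=\eta-\omega=(I+\Lambda\Gamma)^{-1}(\theta_c+N\omega).\tag{7}
$$

**Lemma 1.** *We have $f(Q)=P\bar NP+P-D$, and*

$$
\begin{gathered}
\mathbb E\,\omega\omega^\top=Q+Q\bar NQ,\qquad \mathbb E\,\eta\eta^\top=I+\bar N-D,\\
\mathbb E\,\omega\varphi^\top=Q\bar NP,\qquad\mathbb E\,\varphi\varphi^\top=f(Q),\qquad\mathbb E\,w\varphi^\top=Q\bar NP+f(Q).
\end{gathered}
$$

*Proof.* We have $P-D=PLD=-PN(I+\Gamma\Lambda)^{-1}=-PN(I+QN)^{-1}P$. Adding $P\bar NP$ gives $f(Q)$.

Given $(\omega,c)$, the vector $w$ is Gaussian with mean $\eta$ and covariance $D$. Since $\mathbb E\,ww^\top=I+\bar N$, the first two moment identities follow. Also $\mathbb E\,\omega\eta^\top=\mathbb E\,\omega w^\top=Q(I+\bar N)$ and $\mathbb E\,w\varphi^\top=\mathbb E\,\eta\varphi^\top$. Expanding $\varphi=\eta-\omega$ gives the rest. ∎

Choose $\rho>0$ with $Q(t+1)\preceq(1-2\rho)I$. For $Y\in\mathbb R^{p\times k}$ with $Y^\top Y\prec I$, let $\gamma_Y$ be the law of

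$$
Y+p^{-1/2}Z(I-Y^\top Y)^{1/2},
$$

where $Z$ is a standard Gaussian $p\times k$ matrix. Our induction hypothesis on a discrete variable $M$ and a function $Y=Y(M)$ is

$$
Y^\top Y\preceq(1-\rho)I,\qquad\mathbb E\,W_2^2\big(\mathcal L(U\mid M),\gamma_Y\big)\to0.\tag{8}
$$

Assume (8) and put $Q=Y^\top Y$. Let $\mathcal X=(x_i,c_i)_{i\le m}$ be a new block, independent of $M$ given $U$, where $\epsilon=m/p$ has a sufficiently small positive limit. Put

$$
X=(x_1,\dots,x_m),\qquad S=XX^\top/p,\qquad \omega_i=Y^\top x_i,
$$

and define $\eta_i$ from $(\omega_i,c_i)$ as in (7). Let $\Omega$ be the event, determined by $(M,\mathcal X)$, on which:

1. $S$ has rank $m$, and its nonzero eigenvalues lie within $C\sqrt\epsilon$ of 1;
2. the empirical second-moment matrix of $(\omega_i,\theta_{c_i})$ is within $\epsilon$ of the second-moment matrix of $(\omega,\theta_c)$ in (7).

Then $\Pr(\Omega)\to1$. For the first condition, $X$ is a standard Gaussian matrix plus a matrix whose squared Frobenius norm is at most $Cm$ with probability tending to one, so (F2) applies. For the second, (8) gives $U^\top Y-Q\to0$ in probability. Given $(U,M)$, the pairs are independent with bounded fourth moments. Their second moments are polynomials in $U^\top Y$ and $Q$, and agree with those of (7) when $U^\top Y=Q$.

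As a function of a frame $V$, the likelihood of the block is proportional to

$$
\ell(V)=\exp\Big(-\tfrac p2\langle V,SVL\rangle+p\langle b,V\rangle\Big),\qquad b=\frac1p\sum_ix_i\theta_{c_i}^\top\Lambda^{-1}.
$$

We use this formula for all $V\in\mathbb R^{p\times k}$.

For a symmetric $k\times k$ matrix $A$, define the operator $\mathcal AV=VA+SVL$. In an eigenbasis of $S$ it is block diagonal, with blocks $A+\lambda L$ for the eigenvalues $\lambda$ of $S$. When $\mathcal A\succ0$, let $\nu_A$ be the Gaussian law with mean $\hat V=\mathcal A^{-1}(YP^{-1}+b)$ and covariance $\mathcal A^{-1}/p$. Then

$$
\nu_A(dV)\ \propto\ \ell(V)\exp\Big(-\tfrac p2\operatorname{tr}\big[(A-P^{-1})(V^\top V-I)\big]\Big)\gamma_Y(dV).\tag{9}
$$

**Lemma 2.** *On $\Omega$ there is a unique $A$ with $\mathcal A\succ0$ and $\int V^\top V\,d\nu_A=I$. It satisfies $c_0I\preceq A+\lambda L\preceq CI$ for $0\le\lambda\le1+C\sqrt\epsilon$, and*

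$$
\hat V^\top\hat V=Q+\epsilon f(Q)+O(\epsilon^{3/2}).
$$

*Proof.* Write $A^{-1}=P+J$, where $J$ ranges over the symmetric matrices with $\|J+\epsilon P\bar NP\|_F\le\epsilon$. The bounds on $A+\lambda L$ hold for all such $J$, because $P^{-1}+\lambda L=\Gamma+(1-\lambda)I+\lambda\Lambda^{-1}$.

Let $\Pi$ be the projection on the range of $S$. On $\Omega$, both $SY$ and $b$ are $O(\sqrt\epsilon)$, and $\Pi Y=SY+O(\epsilon)$. On the range of $\Pi$, the operator $\mathcal A^{-1}$ is right multiplication by $D$, up to $O(\sqrt\epsilon)$. Hence

$$
\Pi\hat V=\frac1p\sum_ix_i\eta_i^\top+O(\epsilon),\qquad(I-\Pi)\hat V=(I-\Pi)Y(I+P^{-1}J).
$$

Using $X^\top X/p=I+O(\sqrt\epsilon)$, we obtain

$$
\hat V^\top\hat V=Q+J\Gamma+\Gamma J+\epsilon\,\mathbb E(\eta\eta^\top-\omega\omega^\top)+O(\epsilon^{3/2}).
$$

The covariance contributes

$$
\int(V-\hat V)^\top(V-\hat V)\,d\nu_A=\frac1p\sum_{i=1}^p(A+\lambda_i(S)L)^{-1}=P+J+\epsilon(D-P)+O(\epsilon^{3/2}).\tag{10}
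$$

Let $\mathcal D(J)=J+J\Gamma+\Gamma J$. Its inverse has norm at most 1 for the Frobenius norm, and $\mathcal D(P\bar NP)=\bar N-Q\bar NQ$. Adding the last two displays and applying Lemma 1 gives

$$
\int V^\top V\,d\nu_A=I+\mathcal D(J+\epsilon P\bar NP)+r(J),
$$

where $r$ is continuous and $O(\epsilon^{3/2})$.

Brouwer's theorem, applied to $J\mapsto-\epsilon P\bar NP-\mathcal D^{-1}r(J)$, gives a solution $J=-\epsilon P\bar NP+O(\epsilon^{3/2})$. For this solution $\hat V^\top\hat V$ is $I$ minus (10), and Lemma 1 gives the stated expansion. Uniqueness follows from strict convexity of the log-partition function in $A$. ∎

From now on $A$ is this matrix and $\nu=\nu_A$.

**Lemma 3 (Learning).** $\mathbb E\big[1_\Omega\,W_2^2(\mathcal L(U\mid M,\mathcal X),\nu)\big]\to0$.

*Proof.* Let $\mathcal S=\{V:\|V^\top V-I\|\le p^{-1/4}\}$. Under $\gamma_Y$, and under $\nu$ on $\Omega$, the matrix $V^\top V$ has mean $I$ and entries of variance $O(1/p)$. So both laws give $\mathcal S$ mass at least $1/2$.

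Let $\tilde\gamma$ be $\gamma_Y$ conditioned on $\mathcal S$. By (F1), $W_2^2(\tilde\gamma,\gamma_Y)\le C/p$. By (8), there is therefore a variable $U^*$ with

$$
\mathcal L(U^*\mid M)=\tilde\gamma,\qquad\mathbb E\|U-U^*\|_F^2\to0.
$$

Choose it independent of $\mathcal X$ given $(U,M)$.

Write $\bar V=V(V^\top V)^{-1/2}$. Consider an ideal law of $(M,U^*,\mathcal X)$ in which $(M,U^*)$ is unchanged but the block is drawn from $\mathbb P_{\bar U^*}$. By convexity and (F3), the divergence of the actual law from the ideal law is at most $Cm\,\mathbb E\|U-\bar U^*\|_F^2=o(p)$. The ideal posterior of $U^*$ is

$$
\tilde\nu(dV)\propto1_{\mathcal S}(V)\,\ell(\bar V)\,\gamma_Y(dV),
$$

so the chain rule gives $\mathbb E\,\mathrm{KL}(\mathcal L(U^*\mid M,\mathcal X)\|\tilde\nu)=o(p)$.

On $\Omega$ and for $V\in\mathcal S$, both $\log\ell(\bar V)-\log\ell(V)$ and the exponent in (9) are $O(p^{3/4})$. Since $\nu(\mathcal S)\ge1/2$, it follows that $d\tilde\nu/d\nu\le2\exp(Cp^{3/4})$. Hence

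$$
\mathbb E\big[1_\Omega\,\mathrm{KL}(\mathcal L(U^*\mid M,\mathcal X)\|\nu)\big]=o(p).
$$

The covariance of $\nu$ is at most $(C/p)I$. Apply (F1), and then replace $U^*$ by $U$. ∎

On $\Omega$, let $Y'$ be $\hat V$ with its entries rounded to multiples of $1/p$. Off $\Omega$, let $Y'=0$. Since $\hat V^\top\hat V\preceq I$, the variable $Y'$ takes $e^{O(p\log p)}$ values.

**Lemma 4 (Forgetting).** *Let $M'$ be any function of $(M,\mathcal X)$ that takes $e^{o(p^2)}$ values and determines $Y'$. Then $\mathbb E\,W_2^2(\mathcal L(U\mid M'),\gamma_{Y'})\to0$.*

*Proof.* By convexity we may enlarge $M'$ so that it also records $1_\Omega$ and, on $\Omega$, a rounding $A'$ of $A$ to precision $1/p$. The complement of $\Omega$ is negligible, since all second moments are bounded.

By Lemma 3 and convexity, on $\Omega$ we may replace $U$ by $\hat V+\xi$. Here $\xi=p^{-1/2}\mathcal A^{-1/2}Z$, and $Z$ is standard Gaussian and independent of everything else.

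Let $\mathbb G$ be the standard Gaussian law on $p\times m$ matrices. By (F3),

$$
\mathbb E\,\mathrm{KL}(\mathcal L(X\mid M')\|\mathbb G)=I(X;M')+\mathrm{KL}(\mathcal L(X)\|\mathbb G)\le o(p^2)+Cm.
$$

This is the only place where the memory bound is used. By (F1), there is a standard Gaussian matrix $X_0$, *independent of $M'$*, with

$$
\mathbb E\|X-X_0\|_F^2=o(p^2).
$$

We take $Z$ independent of $(M,\mathcal X,X_0)$.

Put $g(\lambda)=(A'+\min(\lambda,1+C\sqrt\epsilon)L)^{-1/2}$. Let $g(S)$ be the operator on $\mathbb R^{p\times k}$ with blocks $g(\lambda_i(S))$ in an eigenbasis of $S$. On $\Omega$ we have $\|g(S)-\mathcal A^{-1/2}\|\le C/p$.

Each entry of $z\mapsto g(z^2)$ is $C$-Lipschitz on $\mathbb R$. A Lipschitz scalar function is Lipschitz, with the same constant, on symmetric matrices in the Frobenius norm. Apply this to the symmetric dilations $p^{-1/2}\left(\begin{smallmatrix}0&X\\X^\top&0\end{smallmatrix}\right)$ of $X$ and of $X_0$. With $S_0=X_0X_0^\top/p$, it gives

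$$
\|g(S)-g(S_0)\|_F^2\le C\|X-X_0\|_F^2/p.
$$

Thus $\xi_0=p^{-1/2}g(S_0)Z$ satisfies

$$
\mathbb E\big[1_\Omega\|\xi-\xi_0\|_F^2\big]\le Cp^{-2}\,\mathbb E\|X-X_0\|_F^2+o(1)\to0.
$$

Given $(M,\mathcal X)$, the matrix $\xi^\top\xi$ has mean $I-\hat V^\top\hat V$ and entries of variance $O(1/p)$. Hence $\mathbb E[1_\Omega\|\xi_0^\top\xi_0-(I-Y'^\top Y')\|]\to0$. Given $M'$, the law of $\xi_0$ is invariant under left orthogonal transformations. Fact (F4) and the bound $\|\hat V-Y'\|_F\le Cp^{-1/2}$ finish the proof. ∎

**Induction over blocks.** We may fix the best value of the seed and assume that the rule is deterministic. Take $T$ large and $m=\lceil n/T\rceil$, padding the stream with observations that the rule ignores. By (F4), hypothesis (8) holds initially with $Y_0=0$.

After block $j$, let $M$ consist of the state of the rule, the matrix $Y_j=Y'$, and a flag recording whether any of the events $\Omega$ has failed. If one has, set $Y_j=0$. This has vanishing probability and does not affect the limit in Lemma 4.

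If none has failed, Lemma 2 shows that $Y_j^\top Y_j$ follows Euler's scheme for (6) with local error $O(\epsilon^{3/2})$. The discrete Gronwall inequality gives

$$
\|Y_j^\top Y_j-Q(j\epsilon)\|\le C\sqrt\epsilon<\rho.
$$

Together with Lemma 4, this shows that (8) persists. We end with a variable $M$ that determines $M_n$ and satisfies (8), and for which $Q=Y^\top Y$ is within $CT^{-1/2}$ of $Q(t)$ with probability tending to one.

By (8), $\hat v^\top U-\hat v^\top Y\to0$ in $L^2$. Since $Y^\top\hat v\hat v^\top Y\preceq Q$, the eigenvector bound follows on letting $T\to\infty$.

**The test point.** Write $Y=H_1Q^{1/2}$ for a frame $H_1$ determined by $M$. Let $H_2$ be a uniform frame orthogonal to $H_1$, and put $U^\circ=H_1Q^{1/2}+H_2P^{1/2}$. This is a frame.

Its conditional law is within $o(1)$ of $\gamma_Y$ in $W_2$, as one sees by taking $H_2$ to be the polar factor of $(I-H_1H_1^\top)Z$. By (8), (F3) and Pinsker's inequality, drawing the test pair from $\mathbb P_{U^\circ}$ instead of $\mathbb P_U$ changes the error by $o(1)$.

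Given $M$, each class law is now invariant under the orthogonal maps fixing $H_1$. So $(H_1^\top x,\|x\|^2)$ is sufficient for $c$. The vector $H_1^\top x$ has the law (3). Moreover,

$$
\|x\|^2=\|H_1^\top x\|^2+\|H_2^\top x\|^2+\chi^2_{p-2k},
$$

where the last term is independent of $(c,H_1^\top x,H_2^\top x)$. A shift that is bounded in probability changes $\chi^2_{p-2k}$ by $o(1)$ in total variation, so $\|x\|^2$ may be discarded.

The error is therefore at least $\mathbb E\,\mathrm R_*(Q)-o(1)$. Let $p\to\infty$ and then $T\to\infty$. ∎

### Proof of Corollary 1

Here $\theta_1=-\theta_2=\Lambda^{1/2}\mu/2$. Put $\Xi=\Lambda^{1/2}\Gamma\Lambda^{1/2}$. Then

$$
Q^{1/2}(I+Q^{1/2}NQ^{1/2})^{-1}Q^{1/2}=(I+\Gamma\Lambda)^{-1}\Gamma=\Lambda^{-1/2}\psi(\Xi)\Lambda^{-1/2}.
$$

Thus the squared Mahalanobis distance in (3) is $\mu^\top\psi(\Xi)\mu$, and (2) becomes (4). ∎

### Proof of Theorem 2

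Put $g=\Lambda\mu/2$ and $\mathcal N(X)=NXN$. The function $\psi$ is operator monotone, so Picard iteration for (4) preserves the semidefinite order. Subsolutions therefore stay below $\Xi$, and supersolutions stay above it. Since $\psi(X)\preceq X$,

$$
\Xi(t)\ \preceq\ \int_0^te^{\tau\mathcal N}(gg^\top)\,d\tau=\sum_{j\ge0}\frac{t^{j+1}}{(j+1)!}N^jgg^\top N^j.\tag{11}
$$

The map $e^{\tau\mathcal N}$ multiplies entry $(a,b)$ by $e^{\tau(1-s_a)(1-s_b)}$. Hence

$$
e^{\tau\mathcal N}(X)=e^\tau\sum_{j\ge0}\frac{\tau^j}{j!}\Lambda^je^{-\tau\Lambda}Xe^{-\tau\Lambda}\Lambda^j.\tag{12}
$$

Let $F_j^0=(\Lambda_0\mu,\dots,\Lambda_0^j\mu)$. By the Vandermonde determinant, it has full column rank for $j\le k$, and its range contains $\mu$ only for $j=k$. Let $\Pi_l$ be the projection on the range of $F_l^0$. The maximum in the theorem equals $\|\Pi_l\mu\|^2$, so it suffices to prove $\psi(\Xi(t))\to\Pi_l$. Constants below do not depend on $\sigma$.

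*Upper bound.* Let $v$ be a unit vector with $\Pi_lv=0$. Then $v^\top\Lambda^jg=0$ for $j<l$. Expanding the exponential, and using $t\sigma\to0$, gives

$$
|v^\top\Lambda^je^{-\tau\Lambda}g|\le2t^l(C\sigma)^{\max(j,l)+1}\qquad(\tau\le t).
$$

By (11) and (12), $v^\top\Xi(t)v\le Ct^{3l}e^t\sigma^{2l+2}$. This tends to zero because $u<l+1$.

*Lower bound.* Choose $\alpha>0$ with $(1+\alpha)l<u$. Put $h=2(1+\alpha)\log(1/\sigma)$ and $t_j=j(1+h)$. We claim that for $j\le l$,

$$
\Xi(t_j)\succeq c_jF_jF_j^\top\quad\text{for some constant }c_j>0\text{ and matrices }F_j\to F_j^0 .
$$

For $j=0$ there is nothing to prove. Assume the claim for some $j<l$. Since $\Xi$ is nondecreasing, integrating (4) for one unit of time gives

$$
\Xi(t_j+1)\succeq c\,(gg^\top+F_jF_j^\top+NF_jF_j^\top N)\succeq c'\sigma^2FF^\top,\qquad F=(\Lambda_0\mu,\Lambda_0F_j).
$$

The second inequality uses $\Lambda F_j=F_j+NF_j$.

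Let $X(\tau)=e^{\tau\mathcal N/(1+\alpha)}(c'\sigma^2FF^\top)$. Since $\|N\|\le1$, we can decrease $c'$ so that $X(\tau)\preceq\alpha I$ on $[0,h]$. There $\psi(X)\succeq X/(1+\alpha)$, so $X$ is a subsolution. The term $j=0$ of (12) now proves the claim for $j+1$, with $F_{j+1}=e^{-2\log(1/\sigma)\Lambda}F$.

Finally, $\Xi(t)\succeq c\,(t-t_l)NF_lF_l^\top N$, where $t-t_l\to\infty$ and $NF_l\to-F_l^0$. Hence $\psi(\Xi(t))\succeq\Pi_l-o(1)I$. Together with the upper bound and $0\preceq\psi\preceq I$, this gives the limit. ∎

### Proof of Theorem 3 and Corollary 2

All estimates here are uniform in $U$. For fixed $T$, rounding changes each stored vector by $o(1)$ in probability, since each block acts by an affine map of bounded norm. We may therefore ignore it.

Put $R_j=U^\top Y_j$, $G_j=Y_j^\top Y_j$ and $P_j=(I+\Gamma_j)^{-1}$. For a new observation, let $w=U^\top x$ and $\omega=Y_j^\top x$, and let $\varphi$ be as in (5). Given the past,

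$$
\omega=R_j^\top w+N(0,G_j-R_j^\top R_j),
$$

with the Gaussian term independent of $(w,c)$. Suppose $\|G_j\|\le2$. The law of large numbers and $X^\top X/p=I+O(\sqrt\epsilon)$ give, with probability tending to one,

$$
\begin{aligned}
R_{j+1}&=R_j+\epsilon\,(\mathbb E\,w\varphi^\top-R_j\bar NP_j)+O(\epsilon^{3/2}),\\
G_{j+1}&=G_j+\epsilon\,(J_j+J_j^\top+\mathbb E\,\varphi\varphi^\top)+O(\epsilon^{3/2}),
\end{aligned}
$$

where $J_j=\mathbb E\,\omega\varphi^\top-G_j\bar NP_j$.

The two drifts are polynomials in $(R_j,G_j)$ with bounded coefficients. By Lemma 1, both equal $f(Q(j\epsilon))$ when $R_j=G_j=Q(j\epsilon)$. The discrete Gronwall inequality shows that $R_j$ and $G_j$ stay within $CT^{-1/2}$ of $Q(j\epsilon)$. In particular, $\|G_j\|\le2$ throughout.

The class laws of $Y_T^\top x$ are $N(R_T^\top\theta_c,\ G_T+R_T^\top NR_T)$. Project this vector on the range of $Q(t)$. As $T\to\infty$, the resulting laws converge to nondegenerate Gaussian laws with Bayes error $\mathrm R_*(Q(t))$. So the Bayes error on any subspace containing the columns of $Y_T$ is asymptotically at most this value.

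On a subspace of bounded dimension, the means are bounded and the covariance is well conditioned. LDA fitted to $\lceil\sqrt n\rceil$ fresh observations therefore attains the Bayes error there, up to $o(1)$. Theorem 1 supplies the reverse inequality, which proves Theorem 3.

By induction, the columns of $Y_j$ are linear combinations of the vectors in the list after $j$ blocks, with coefficients bounded in $p$. The final list has $K(2^T-1)$ members. This proves Corollary 2. ∎

### Proof of Theorem 4

**(i)** Take $k=l+1$. Let $s_1,\dots,s_k$ be the extremal points of the Chebyshev polynomial of degree $l$ on $[1/\kappa,1]$. Lagrange interpolation gives weights $\lambda_i$ such that $q(0)=\sum_i\lambda_iq(s_i)$ for all polynomials $q$ of degree at most $l$.

These weights alternate in sign, as do the values of the Chebyshev polynomial at the $s_i$. Therefore $Z:=\sum_i|\lambda_i|=\cosh(l\vartheta)$. Put

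$$
\mu_i=\Delta\sqrt{|\lambda_i|/Z},\qquad v_i=\operatorname{sign}(\lambda_i)\sqrt{|\lambda_i|/Z}.
$$

The corresponding spiked model belongs to $\mathcal P_\kappa$ for every frame $U$. The vector $v$ has unit length, and $v^\top q(\Lambda)\mu=\Delta q(0)/Z$ when $\deg q\le l$. In particular, $v^\top N^jg=0$ for $j<l$.

Since $\|N\|\le1$, $\|g\|\le\Delta/2$ and $l\ge6t$, inequality (11) gives

$$
v^\top\Xi(t)v\le\Delta^2\sum_{j>l}(et/j)^j\le\Delta^22^{-l}.
$$

By the Cauchy–Schwarz inequality,

$$
\Delta^2-\Delta_t^2=\mu^\top(I+\Xi)^{-1}\mu\ge\frac{(v^\top\mu)^2}{1+v^\top\Xi v}\ge\Delta^2\big(Z^{-2}-\Delta^22^{-l}\big).
$$

Since $1-Z^{-2}=\tanh^2(l\vartheta)$, Theorem 1 and Corollary 1 give (i).

**(ii)** Rescale the data so that $(2\kappa)^{-1}I\preceq\Sigma\preceq I/2$, and put $\beta=\Sigma^{-1}\delta$. Multiply each observation by the sign of its label. Two such vectors $x',x''$ give independent vectors

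$$
(x'-x'')/\sqrt2\sim N(0,\Sigma),\qquad x'+x''\sim N(\delta,2\Sigma).
$$

We may assume $t\ge128$, by enlarging $C_\Delta$. Form $T=\lfloor n/(64p)\rfloor$ batches of $32p$ pairs. In batch $j$, let $\hat\Sigma_j$ be the empirical second moment of the first vectors and $\hat\delta_j$ the mean of the second. Starting from $a_0=a_{-1}=0$, compute

$$
v_j=2a_j-a_{j-1},\qquad a_{j+1}=v_j-\hat\Sigma_jv_j+\hat\delta_j.
$$

Classify by the sign of $\bar v^\top x$, where $\bar v=T^{-1}\sum_{j<T}v_j$. The product $\hat\Sigma_jv_j$ is accumulated in one pass, so $O(p)$ numbers are stored. Rounding is negligible as before.

Put $e_j=a_j-\beta$, $d_j=a_j-a_{j-1}$ and $r_j=e_j+d_j=v_j-\beta$. Then

$$
e_{j+1}=r_j-\Sigma r_j+\xi_j,\qquad d_{j+1}=d_j-\Sigma r_j+\xi_j.
$$

Here $\xi_j$ is a martingale difference with conditional covariance at most $(1+\|v_j\|_\Sigma^2)\Sigma/(16p)$. Hence

$$
\mathbb E\|\xi_j\|_{\Sigma^{-1}}^2\le\tfrac18\big(\mathbb E\|r_j\|_\Sigma^2+1+\Delta^2\big).
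$$

Let $\mathcal V_j=\|e_j\|^2+\|d_j\|_{\Sigma^{-1}}^2$. Without the noise, expansion gives

$$
\mathcal V_{j+1}=\mathcal V_j-\|d_j\|^2-r_j^\top\Sigma(I-\Sigma)r_j.
$$

The noise adds at most $2\mathbb E\|\xi_j\|_{\Sigma^{-1}}^2$ in expectation. Therefore

$$
\mathbb E\mathcal V_T+\tfrac14\sum_{j<T}\mathbb E\|r_j\|_\Sigma^2\le\|\beta\|^2+\tfrac14T(1+\Delta^2)\le C_\Delta(\kappa+T).
$$

Summing the recursion for $d_j$ gives $T(\bar v-\beta)=\Sigma^{-1}(\sum_{j<T}\xi_j-d_T)$. Thus

$$
\mathbb E\|\bar v-\beta\|_\Sigma^2\le\frac2{T^2}\Big(\sum_{j<T}\mathbb E\|\xi_j\|_{\Sigma^{-1}}^2+\mathbb E\mathcal V_T\Big)\le C_\Delta\Big(\frac\kappa{T^2}+\frac1T\Big).
$$

The conditional error of the classifier is $\Phi(-\frac\Delta2\cos\alpha)$, where $\alpha$ is the angle between $\bar v$ and $\beta$ in the $\Sigma$ inner product. Since $1-\cos\alpha\le2\|\bar v-\beta\|_\Sigma^2/\Delta^2$, part (ii) follows. ∎
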